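# The Sample Complexity of Brouwer Fixed Points for Private and Decentralized Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Fixed-point iterations describe many private and decentralized learning algorithms, and their guarantees assume that the operator is nonexpansive. Brouwer's theorem supplies a fixed point without this assumption. We ask how much data is needed to find one when computation and communication are unlimited. Each sample is a $(1+\eta)$-Lipschitz self-map of the unit ball of an arbitrary norm on $\mathbb R^p$, and the target residual $\alpha$ is below a constant multiple of $\eta$. Without privacy, every algorithm needs $\Omega(p/\alpha)$ samples to solve the population equation. For the empirical equation, a trusted curator needs $\Theta(p/(\alpha\varepsilon))$ samples, under both pure and approximate differential privacy. Decentralized agents need $2^{\Theta(p)}$ samples at fixed accuracy, on every network. For nonexpansive Euclidean operators, the corresponding dependence on $p$ is at most $O(1)$, $\widetilde O(\sqrt p)$ and $\widetilde O(\sqrt p)$. All three problems therefore have a threshold at Lipschitz constant one.

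## 1 Introduction

Gradient descent, proximal methods and ADMM can all be viewed as searches for a fixed point of a data-dependent operator. Anonymous (n.d.) uses this view to propose a differentially private (DP) decentralized Krasnosel'skiĭ–Mann iteration, DP-KM, and studies its sensitivity, generalization and privacy for nonexpansive operators. Cyffers et al. (2023) develop a related framework, with utility bounds for contractions. Private algorithms are also known for monotone variational inequalities (Boob & Guzmán, 2021; Bassily et al., 2024), and there are dimension-free non-private guarantees for nonexpansive Euclidean operators (Diakonikolas, 2026). Equilibrium problems, however, often lead to operators that expand distances.

The known obstacles for such operators concern computation and communication. Finding a Brouwer fixed point takes exponentially many queries (Hirsch et al., 1989; Rubinstein, 2016) and exponentially many communicated bits (Roughgarden & Weinstein, 2016; Ganor et al., 2019), although expansion below the target accuracy is harmless (Diakonikolas, 2025). These results do not limit an algorithm that can inspect each sample in full and send arbitrarily long messages.

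The known statistical obstacles do not settle the question either. The dimension-dependent lower bound of Feldman (2016) applies to empirical risk minimizers, and other algorithms avoid it. Private selection is expensive (Steinke & Ullman, 2017), but planting a selection problem in a self-map does not remove the fixed point that topology already forces, and the algorithm may return that one. Separations between distributed and central privacy are known for other tasks (McGregor et al., 2010; Kasiviswanathan et al., 2011). There is also positive evidence: gradient steps on smooth nonconvex losses can expand distances, yet stationary points of fixed accuracy need only $O(1)$ samples without privacy and $\widetilde O(\sqrt p)$ with it (Ghadimi & Lan, 2013; Arora et al., 2023).

This paper shows that general operators behave differently. Its contributions are as follows.

1. We prove that learning a Brouwer fixed point takes a number of samples linear in the dimension, for every algorithm and every norm.
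2. We determine the sample complexity with a trusted curator up to universal constants. Allowing $\delta>0$ does not change its order.
3. We prove that removing the curator makes the sample complexity exponential, even with two agents and unlimited interaction.
4. We deduce the same dependence on dimension for Nash equilibria of two-player games in which each loss is strongly convex in the player's own action.

**Table 1:** Samples needed in the Euclidean norm as $p\to\infty$. Here $\eta>0$ and the number of agents are fixed, $\alpha$ is a small constant multiple of $\eta$, $\varepsilon=1$, and $\delta=c/n^2$ for $n$ samples.

| Setting | Nonexpansive (standard) | $(1+\eta)$-Lipschitz (this paper) |
|---|---|---|
| No privacy, population residual | $O(1)$ | $\Theta(p)$ |
| Trusted curator | $\widetilde O(\sqrt p)$ | $\Theta(p)$ |
| Decentralized | $\widetilde O(\sqrt p)$ | $2^{\Theta(p)}$ |

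Section 2 defines the problem, and Section 3 describes the operators used in the lower bounds. Section 4 treats centralized algorithms and Section 5 treats decentralized ones. Section 6 concludes. The proofs of the propositions and theorems are in the appendix.

## 2 Problem Statement

**Problem setting:** Fix any norm on $\mathbb R^p$, with $p\ge16$, and let $\mathbb B$ be its closed unit ball. There are $M$ agents on a connected graph, each holding $N$ samples. Their joint dataset is $\Xi=(\xi_1,\dots,\xi_n)$, where $n=MN$. The letters $c,C$ denote positive universal constants whose values may change. They never depend on the norm.

**Assumption 1** *Each sample $\xi$ is a map $T(\cdot;\xi):\mathbb B\to\mathbb B$ with Lipschitz constant at most $1+\eta$, where $0\le\eta\le1$.*

Let $T_\Xi=\frac1n\sum_iT(\cdot;\xi_i)$, and let $T_{\mathbb P}=\mathbb E_{\xi\sim\mathbb P}T(\cdot;\xi)$ for a distribution $\mathbb P$. Both maps have fixed points by Brouwer's theorem. We measure accuracy by the residuals
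$$r_\Xi(x)=\|x-T_\Xi(x)\|,\qquad r_{\mathbb P}(x)=\|x-T_{\mathbb P}(x)\|.$$
An algorithm sees each of its samples as a whole function and returns a point $\hat x\in\mathbb B$.

**Definition 1 (Differential Privacy, Dwork et al. (2006))** *An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr(\mathcal A(\Xi)\in S)\le \exp(\varepsilon)\Pr(\mathcal A(\Xi')\in S)+\delta$ for all events $S$ and all $\Xi,\Xi'$ that differ in one sample.*

**Definition 2 (Private Decentralized Protocol)** *A protocol runs for finitely many rounds. Each agent computes messages to its neighbours from its own data, its own coins, public coins and the messages it has received. A designated agent then announces $\hat x$. The protocol is $(\varepsilon,\delta)$-DP if its transcript, consisting of the public coins, the messages and $\hat x$, is $(\varepsilon,\delta)$-DP.*

This is the protection sought by methods such as DP-KM that perturb every broadcast. The definition places no restriction on the mixing matrix or the noise distribution. We assume $0<\varepsilon\le1$ throughout.

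**Definition 3 (Minimax Residuals)** *Let $\mathcal R_{\rm stat}(\eta)=\inf\sup_{\mathbb P}\mathbb E\,r_{\mathbb P}(\hat x)$, where $\Xi\sim\mathbb P^n$ and the infimum is over all algorithms. Let $\mathcal R_{\rm cen}(\eta)$ and $\mathcal R_{\rm dec}(\eta)$ be $\inf\sup_\Xi\mathbb E\,r_\Xi(\hat x)$, with the infimum over $(\varepsilon,\delta)$-DP algorithms and $(\varepsilon,\delta)$-DP protocols, respectively.*

The last two quantities would be zero without the privacy constraint. For comparison, we record the standard guarantee for nonexpansive maps, without optimizing its dependence on $\alpha$.

**Proposition 1 (Nonexpansive Baseline)** *In the Euclidean norm, for each $\alpha\in(0,1)$ there is $C_\alpha$, depending only on $\alpha$, such that $\mathcal R_{\rm stat}(0)\le\alpha$ when $n\ge C_\alpha$, and $\mathcal R_{\rm cen}(0)\le\mathcal R_{\rm dec}(0)\le\alpha$ when $N\sqrt M\ge C_\alpha\sqrt{p\log(2/\delta)}/\varepsilon$.*

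## 3 Encoding a Path in an Operator

All our lower bounds use operators whose approximate fixed points identify the end of a path.

**Definition 4 (Line)** *A line with start $o$ is a directed graph $G$ on $[m]=\{1,\dots,m\}$ that is a vertex-disjoint union of one directed path from $o$ with at least one edge, directed cycles of length at least four, and isolated vertices. The last vertex of the path is $\operatorname{end}(G)$.*

We identify a graph with the indicator vector of its edge set.

**Proposition 2 (Affine Local Encoding)** *Let $m\ge4$, $A\ge1$ and $\kappa=c_0m^{-8/p}/A$, where $c_0\in(0,1/4]$ is a universal constant. There are maps $\Psi_o,\Psi_e:\mathbb R^p\to\mathbb B$, indexed by vertices $o$ and by directed edges $e$ with distinct endpoints, and a decoder $\operatorname{dec}:\mathbb R^p\to[m]$, such that*
$$\Psi_{o,w}=\Psi_o+\sum_ew_e\Psi_e$$
*has the following properties.*

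*(a) For each $x$ there is a set $J(x)$ of at most two vertices such that $\Psi_e(x)=0$ unless $e$ meets $J(x)$.*

*(b) If $\|w\|_\infty\le A$ and each vertex meets at most four edges of nonzero weight, then $\Psi_{o,w}$ is $(1/\kappa)$-Lipschitz and takes values in $\frac14\mathbb B$.*

*(c) If $G$ is a line with start $o$ and $\|x-\Psi_{o,G}(x)\|\le\kappa$, then $\operatorname{dec}(x)=\operatorname{end}(G)$.*

The idea of following a path with a Brouwer map is due to Hirsch et al. (1989), and Rubinstein (2016) gave a Euclidean version. Lin & Sternfeld (1985) constructed Lipschitz maps without approximate fixed points in arbitrary infinite-dimensional Banach spaces. The version above works in every finite-dimensional norm and is affine in the edges, so averaging samples averages edge weights.

## 4 Performance of Centralized Algorithms

**Theorem 1 (Finite Sample Bound)** *For every norm,*
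$$c\min\{\eta,\;p/n\}\le\mathcal R_{\rm stat}(\eta)\le C\sqrt{p/n}.$$

At fixed accuracy $\alpha<c\eta$, the sample complexity is thus $\Theta(p)$. No use of stability, regularization or early stopping can give a dimension-free guarantee.

In the proof, each informative sample shows an exponentially long path with a small fraction of its edges erased. After $cp$ such samples, some edges are still missing from all of them. Each missing edge creates a false end, and the true end is exchangeable with the false ones.

**Theorem 2 (Trusted Curator)** *For every norm and $0\le\delta\le c\varepsilon$,*
$$c\min\Big\{\eta,\frac p{n\varepsilon}\Big\}\le\mathcal R_{\rm cen}(\eta)\le\min\Big\{\mathcal R_{\rm cen}(0)+\eta,\;\frac{Cp}{n\varepsilon}\Big\}.$$
*The bound $Cp/(n\varepsilon)$ is attained with $\delta=0$. Consequently, up to universal constants,*
$$\mathcal R_{\rm cen}(\eta)\asymp\mathcal R_{\rm cen}(0)+\min\Big\{\eta,\frac p{n\varepsilon}\Big\},$$
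*and the sample complexity of residual $\alpha<c\eta$ is $\Theta(p/(\alpha\varepsilon))$.*

Theorem 2 gives the order of the cost of expansion for every $\eta\in[0,1]$, with no logarithmic gap. The false ends in the construction do solve the empirical equation. A private algorithm is unlikely to return one, because doing so would reveal which edges its samples omit.

## 5 Performance of Decentralized Algorithms

**Theorem 3 (No Trusted Curator)** *For every norm, every connected network with $M\ge2$, and $0\le\delta\le c/n^2$,*
$$c\,\eta\,n^{-200/p}\le\mathcal R_{\rm dec}(\eta)\le C(\varepsilon\sqrt n)^{-1/(2p+1)}.$$
*The lower bound holds even if privacy is required only for the public coins, the output and the messages crossing one cut that has at least $M/3$ agents on each side.*

For $n\le2^p$, every protocol therefore has worst-case residual $\Omega(\eta)$, whereas a curator's residual decreases as $p/(n\varepsilon)$. Neither a better topology nor a better noise distribution can close this gap. The theorem concerns information-theoretic privacy. Under computational assumptions, secure multiparty computation can emulate the curator.

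In the proof, the two sides of the cut hold additive shares of a line. A score argument (Bun et al., 2014; Cai et al., 2023) shows that changing both shares along a short random stretch is almost invisible. The product structure of transcripts (Bar-Yossef et al., 2004) implies the same for changing only one share, which cuts the line. We then compare two lines that have different ends but become identical when cut. This last step adapts the critical block sensitivity method of Göös & Pitassi (2014) and Göös & Rubinstein (2018).

**Corollary 1 (Nash Equilibria)** *Consider two players who choose $x$ and $y$ in the Euclidean ball and have sample losses $\frac12\|x-y\|^2$ and $\frac12\|y\|^2-\langle y,T(x;\xi)\rangle$. In each of the three settings, the minimax expected sum of their gains from deviating is at least $\mathcal R^2/4$, where $\mathcal R$ is the corresponding minimax residual.*

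Indeed, for the averaged operator $T$, that sum is $\frac12\|x-y\|^2+\frac12\|y-T(x)\|^2\ge\frac14\|x-T(x)\|^2$, and Jensen's inequality applies. With $\eta=1$, a sufficiently small constant Nash gap thus requires $\Omega(p)$, $\Omega(p/\varepsilon)$ and $2^{\Omega(p)}$ samples, respectively.

## 6 Conclusion

The guarantees of private fixed-point frameworks cannot be extended from nonexpansive maps to all $(1+\eta)$-Lipschitz maps at accuracy below $c\eta$. Past this threshold, generalization costs a factor of the dimension, approximate privacy loses its advantage over pure privacy, and decentralization costs exponentially many samples.

Two quantitative gaps remain. Theorem 1 is tight in the dimension, but leaves the dependence on accuracy between $p/\alpha$ and $p/\alpha^2$. Theorem 3 shows that the exponent is of order $1/p$, but does not determine its constant. The algorithms in Theorems 1–3 are not computationally efficient.

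## References

Anonymous. A general differentially private learning framework for decentralized data. Manuscript under double-blind review, n.d.

R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, and E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. *ICML*, 2023.

Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *Journal of Computer and System Sciences*, 2004.

R. Bassily, C. Guzmán, and M. Menart. Private algorithms for stochastic saddle points and variational inequalities: Beyond Euclidean geometry. arXiv:2411.05198, 2024.

D. Boob and C. Guzmán. Optimal algorithms for differentially private stochastic monotone variational inequalities and saddle-point problems. arXiv:2104.02988, 2021.

M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. *STOC*, 2014.

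T. T. Cai, Y. Wang, and L. Zhang. Score attack: A lower bound technique for optimal differentially private learning. Preprint, 2023.

E. Cyffers, A. Bellet, and D. Basu. From noisy fixed-point iterations to private ADMM for centralized and federated learning. *ICML*, 2023.

J. Diakonikolas. Pushing the complexity boundaries of fixed-point equations: Adaptation to contraction and controlled expansion. Preprint, 2025.

J. Diakonikolas. Solving stochastic fixed-point equations with high probability. arXiv:2607.09097, 2026.

C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.

V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NeurIPS*, 2016.

A. Ganor, Karthik C. S., and D. Pálvölgyi. On communication complexity of fixed point computation. arXiv:1909.10958, 2019.

S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 2013.

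M. Göös and T. Pitassi. Communication lower bounds via critical block sensitivity. *STOC*, 2014.

M. Göös and A. Rubinstein. Near-optimal communication lower bounds for approximate Nash equilibria. *FOCS*, 2018.

M. Hardt and K. Talwar. On the geometry of differential privacy. *STOC*, 2010.

M. D. Hirsch, C. H. Papadimitriou, and S. A. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *Journal of Complexity*, 1989.

S. P. Kasiviswanathan, H. K. Lee, K. Nissim, S. Raskhodnikova, and A. Smith. What can we learn privately? *SIAM Journal on Computing*, 2011.

P. K. Lin and Y. Sternfeld. Convex sets with the Lipschitz fixed point property are compact. *Proceedings of the AMS*, 1985.

A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, and S. Vadhan. The limits of two-party differential privacy. *FOCS*, 2010.

F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

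T. Roughgarden and O. Weinstein. On the communication complexity of approximate fixed points. *FOCS*, 2016.

A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. *FOCS*, 2016.

T. Steinke and J. Ullman. Tight lower bounds for differentially private selection. *FOCS*, 2017.

## A Appendix

Section A.1 collects standard tools, Section A.2 proves the lower bounds, and Section A.3 proves the upper bounds.

### A.1 Preliminaries

A subset of a ball of radius $r$ in a $d$-dimensional normed space has an $h$-net of size at most $(1+2r/h)^d$.

We use two $(\varepsilon,0)$-DP mechanisms. The first selects among $Q$ candidates whose scores have sensitivity $\Delta$, with expected score at most $2\Delta(1+\log Q)/\varepsilon$ above the minimum (McSherry & Talwar, 2007). The second releases a vector of sensitivity $\Delta$ by adding *norm noise* $\zeta$, with density proportional to $\exp(-\varepsilon\|\zeta\|/\Delta)$. This noise satisfies $\mathbb E\|\zeta\|^2=p(p+1)\Delta^2/\varepsilon^2$ (Hardt & Talwar, 2010).

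**Lemma 1 (Resampling)** *If $\mathcal A$ is $(1,\delta)$-DP, the samples are independent, and $0\le Z\le B$, then*
$$\mathbb E\,Z(\mathcal A(\Xi),\xi_i)\le3\sup_\pi\mathbb E\,Z(\pi,\xi_i)+B\delta.$$

*Proof.* Let $\Xi'$ be $\Xi$ with $\xi_i$ replaced by an independent copy. Given both datasets, apply Definition 1 to the events $\{\pi:Z(\pi,\xi_i)>s\}$ and integrate over $s\in[0,B]$. Then use the independence of $\mathcal A(\Xi')$ and $\xi_i$. ∎

**Lemma 2 (Bar-Yossef et al. (2004))** *If the distributions $\Pi(a,b)$ have densities $f_a g_b$ with respect to a common measure, with $f_a,g_b\ge0$, then*
$$\operatorname{TV}\big(\Pi(a,b),\Pi(a',b)\big)\le2\sqrt{\operatorname{TV}\big(\Pi(a,b),\Pi(a',b')\big)}.$$

*Proof.* Let $h^2(P,Q)=1-\int\sqrt{dP\,dQ}$, so that $h^2\le\operatorname{TV}\le\sqrt2h$. Integrating $2\sqrt{f_af_{a'}g_bg_{b'}}\le\sqrt{f_af_{a'}}(g_b+g_{b'})$ gives
$$h^2(\Pi(a,b),\Pi(a',b))+h^2(\Pi(a,b'),\Pi(a',b'))\le2h^2(\Pi(a,b),\Pi(a',b')).$$
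Drop the second term on the left and compare with total variation. ∎

### A.2 Proof of Main Results

#### A.2.1 Proof of Proposition 2

Choose a unit vector $\nu$ and a functional $\varphi$ of norm one with $\varphi(\nu)=1$. Write $x=y+t\nu$ with $y\in\ker\varphi$. Then $|t|\le\|x\|$ and $\|y\|\le2\|x\|$. Put $\rho=m^{-8/p}/36$, $[a]_+=\max\{a,0\}$ and $\operatorname{cl}(a)=\min\{[a]_+,1\}$.

**Step 1: placing the vertices.** There are $v_1,\dots,v_m\in\mathbb B\cap\ker\varphi$ such that each is at distance more than $8\rho$ from the span of any three others. To see this, draw them independently and uniformly. For a subspace $S\subset\ker\varphi$ of dimension at most three, $S\cap2\mathbb B$ has a $4\rho$-net of size at most $(2/\rho)^3$. Hence the total failure probability is at most
$$m^4(2/\rho)^3(12\rho)^{p-1}=24^3m^4(12\rho)^{p-4}\le24^3\,3^{-12}m^{-2}<1.$$

Identify an edge $(i,j)$ with the segment $[v_i,v_j]$. For $a\ge1/2$ and $i\notin\{j,k,l\}$,
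$$\operatorname{dist}\big(av_i+(1-a)v_j,\,[v_k,v_l]\big)\ge4\rho.\tag{1}$$
In particular, vertex-disjoint edges are at least $4\rho$ apart.

**Step 2: local coordinates.** Let $D(y)$ be the maximum of $\rho$ and the distance from $y$ to the union of all segments $[v_i,v_j]$, $i\neq j$. Let $D_i(y)$ be the distance to the union of those segments that do not have $v_i$ as an endpoint. Define
$$\mu_i=[D_i-D]_+,\qquad\lambda_i=\frac{\mu_i}{\max\{\rho,\sum_j\mu_j\}}.$$
Fix a segment nearest to $y$. Only its endpoints can have $\mu_i(y)>0$, so at most two of the $\lambda_i(y)$ are nonzero. Their sum is at most one. Each $\mu_i$ is $2$-Lipschitz and $\sum_j\mu_j$ is $8$-Lipschitz, so each $\lambda_i$ is $(10/\rho)$-Lipschitz. Moreover,
$$\operatorname{dist}(y,[v_i,v_j])\le\rho\quad\Longrightarrow\quad\lambda_i(y)+\lambda_j(y)=1.\tag{2}$$
Indeed, in this case $D(y)=\rho$ and $D_k(y)\le\rho$ for $k\ne i,j$, while (1) gives $\max\{D_i(y),D_j(y)\}\ge3\rho$.

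**Step 3: moving along a line.** For $a,b\ge0$ with $a+b\le1$, and $|\chi|\le1$, let
$$\theta(a,b,\chi)=\min\{a,[a+b-1+\chi]_+\}-\min\{b,[a+b-1-\chi]_+\}.$$
Consider a component of a line $G$ with successive vertices $i_0,i_1,\dots$. Let $\gamma$ be the piecewise linear curve with $\gamma(k)=v_{i_k}$. Extend it periodically for a cycle, and as a constant beyond each end for the path.

Suppose $y$ is within $\rho$ of the edge $(i_k,i_{k+1})$. Put $\tau=\lambda_{i_{k+1}}(y)$ and $s=k+\tau$. Then
$$\sum_i\lambda_iv_i+\sum_{(i,j)\in G}\theta(\lambda_i,\lambda_j,\chi)(v_j-v_i)=\gamma(s+\chi).\tag{3}$$
By (2), the first sum is $\gamma(s)$. For $\chi\ge0$, the edge $(i_k,i_{k+1})$ has coefficient $\min\{1-\tau,\chi\}$. The next edge, if there is one, has coefficient $[\tau-1+\chi]_+$. All other coefficients vanish, which proves (3). The case $\chi\le0$ is symmetric.

**Step 4: the maps.** For a vertex or edge $z$, let $\beta_z(y)=\operatorname{cl}(2-2\operatorname{dist}(y,z)/\rho)$. This equals one within distance $\rho/2$ of $z$ and vanishes beyond distance $\rho$. Set
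$$\bar t=3\operatorname{cl}(t/3),\qquad g(t)=3-\tfrac52\operatorname{cl}(t-1),\qquad\chi(t)=2\operatorname{cl}(t-2)-1.$$
For $e=(i,j)$, define
$$\begin{aligned}
\Phi_o(x)&=v_o+\operatorname{cl}(t)\Big(\sum_k\lambda_k(y)v_k-v_o\Big)+\big(\bar t+3\beta_o(y)-g(t)\big)\nu,\\
\Phi_e(x)&=\operatorname{cl}(t)\,\theta\big(\lambda_i(y),\lambda_j(y),\chi(t)\big)(v_j-v_i)+\beta_e(y)\nu.
\end{aligned}$$
These maps are $(C/\rho)$-Lipschitz, with $\|\Phi_o\|\le7$ and $\|\Phi_e\|\le3$. By (2), $\Phi_e(x)=0$ whenever $\lambda_i(y)=\lambda_j(y)=0$. For weights as in (b), at most eight edges therefore contribute at any point. Hence $\Phi_{o,w}=\Phi_o+\sum_ew_e\Phi_e$ is bounded by $31A$ and is $(CA/\rho)$-Lipschitz.

**Step 5: locating approximate fixed points.** Let $G$ be a line with start $o$, and suppose $\|x-\Phi_{o,G}(x)\|\le\rho/4$. Let $Y$ be the component of $\Phi_{o,G}(x)$ in $\ker\varphi$, and put $b=3\beta_o(y)+\sum_{e\in G}\beta_e(y)$. Then $\|y-Y\|\le\rho/2$ and $|\bar t-t+b-g(t)|\le1/4$. Thus
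$$b\le g(t)+\tfrac14\ \text{ if }t\le3,\qquad b\ge g(t)-\tfrac14\ \text{ if }t\ge0.\tag{4}$$
Edges with $\beta_e(y)>0$ pairwise share a vertex, so there are at most two of them in $G$. If $Y=v_o$, then $b\ge4$. By (4),
$$t\le3\quad\Longrightarrow\quad Y\ne v_o.\tag{5}$$

If $t\le0$, then $Y=v_o$, contrary to (5). So $t>0$, and (4) gives $b\ge1/4$. It follows that $y$ is within $\rho$ of an edge of $G$. By (3),
$$Y=v_o+\operatorname{cl}(t)\big(\gamma(s+\chi(t))-v_o\big).$$
There are four cases.

- **$0<t\le1$.** Here $b\ge11/4>2$, so $\beta_o(y)>0$. We may apply (3) with the first edge of the path, so $s\in[0,1]$. As $\chi(t)=-1$, we get $Y=v_o$, contrary to (5).
- **$1<t<2$.** Here $Y=\gamma(s-1)$. Put $j=\lceil s\rceil$, so that $\lambda_{i_j}(y)>0$. If the component has an edge $(i_{j-2},i_{j-1})$, then $Y$ lies on it, and (2) forces $\lambda_{i_j}(y)=0$. Otherwise the component is the path and $Y=v_o$, contrary to (5).
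- **$2\le t\le3$.** Here $Y$ lies on $G$, so $b\ge1$. Since $g(t)=1/2$, this contradicts (4).
- **$t>3$.** Here $Y=\gamma(s+1)$. Put $j=\lfloor s\rfloor$, so that $\lambda_{i_j}(y)>0$. As in the second case, the component cannot have an edge $(i_{j+1},i_{j+2})$. It is therefore the path, and $Y=v_{\operatorname{end}(G)}$.

Only the last case is possible. Hence $\|y-v_{\operatorname{end}(G)}\|\le\rho/2$, and $v_{\operatorname{end}(G)}$ is the unique vertex nearest to $y$.

Finally, put $R=124A$, $\Psi_o(x)=\Phi_o(Rx)/R$ and $\Psi_e(x)=\Phi_e(Rx)/R$. Let $\operatorname{dec}(x)$ be the least index of a vertex nearest to $Ry$, and let $J(x)=\{i:\lambda_i(Ry)>0\}$. Properties (a)–(c) follow when $c_0$ is small enough. ∎

#### A.2.2 Proof of the Lower Bound in Theorem 1

Apply Proposition 2 with $A=1$, $o=1$ and $m=C_1^p$ for an integer constant $C_1$. Write $\Psi_H=\Psi_{1,H}$. Then $\kappa=c_0C_1^{-8}$ is a universal constant. Set $q=\kappa/48$ and $k=\lfloor p/16\rfloor$, and choose $C_1$ so large that
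$$mq^k\ge(c_0C_1^8/48)^{p/16}\ge8.$$

Let $G$ be a uniformly random directed Hamiltonian path on $[m]$ starting at $1$. Given $G$, form independent graphs $H_1,H_2,\dots$ by erasing each edge independently with probability $q$. At most four edges of $G$ meet $J(x)$, so for every fixed $x$,
$$\Pr\big(\Psi_{H_i}(x)\ne\Psi_G(x)\mid G\big)\le4q,\qquad\|\Psi_{H_i}(x)-\Psi_G(x)\|\le\tfrac12.\tag{6}$$

**Lemma 3 (Hidden End)** *No randomized function of $H_1,\dots,H_k$ equals $\operatorname{end}(G)$ with probability greater than $1/4$.*

*Proof.* The union of these graphs consists of $Z+1$ path fragments, counting isolated vertices, where $Z\sim\operatorname{Bin}(m-1,q^k)$. Every Hamiltonian path from $1$ that contains the union has the same likelihood $\prod_i(1-q)^{|H_i|}q^{m-1-|H_i|}$. These paths correspond to the orderings of the $Z$ fragments that do not contain $1$. When $Z\ge1$, the last fragment is therefore conditionally uniform among them. The success probability is at most
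$$\mathbb E\frac1{\max\{Z,1\}}\le\mathbb E\frac2{Z+1}\le\frac2{mq^k}\le\frac14.\qquad∎$$

The next lemma lets a small fraction of the samples carry the hard instance without violating Assumption 1.

**Lemma 4 (Dilution)** *Let $f\in(0,1]$ and $a=\min\{f,\eta/3\}$. There is a map $U$ such that $U$ and all the maps $T_H=U+(a/f)(\kappa\Psi_H-I)$, for subgraphs $H$ of Hamiltonian paths, satisfy Assumption 1. Suppose $T$ is an average that puts weight $1-f$ on $U$ and weight $f$ on maps $T_H$, and let $\bar\Psi$ be the corresponding normalized average of the $\Psi_H$. Then*
$$\|x-T(x)\|\ge a\kappa\Big(\kappa\,\mathbf 1\{\operatorname{dec}(x)\ne\operatorname{end}(G)\}-\|\bar\Psi(x)-\Psi_G(x)\|\Big).\tag{7}$$

*Proof.* Let $h(x)=\operatorname{cl}(2-2\|x\|)\,x$ and $U=I+a(1-\kappa)h$. On $\mathbb B$, the map $h$ is $3$-Lipschitz and $\|h(x)\|\le\min\{1/2,\,2-2\|x\|\}$. So $U$ is a $(1+\eta)$-Lipschitz self-map. With $b=a/f\le1$,
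$$T_H=(1-b)U+b\big(\kappa\Psi_H+a(1-\kappa)h\big)$$
is a convex combination of two such maps.

Next, $x-T(x)=a\big[x-(1-\kappa)h(x)-\kappa\bar\Psi(x)\big]$. If $\|x\|\le1/2$, this equals $a\kappa(x-\bar\Psi(x))$. Otherwise its norm is at least $a\kappa(\|x\|-1/4)\ge a\kappa/4$. In both cases it is at least $a\kappa\min\{\|x-\bar\Psi(x)\|,\kappa\}$. Proposition 2(c) and the triangle inequality give (7). ∎

Now take $f=\min\{1,k/(4n)\}$. Given $G$, let a sample be $T_H$, for a freshly erased copy $H$, with probability $f$, and let it be $U$ otherwise. By Markov's inequality, more than $k$ copies are used with probability at most $1/4$. Lemma 3 then gives $\Pr(\operatorname{dec}(\hat x)\ne\operatorname{end}(G))\ge1/2$. For the population average, (6) gives $\|\bar\Psi-\Psi_G\|\le2q$ everywhere. By (7),
$$\mathbb E\,r_{\mathbb P}(\hat x)\ge a\kappa(\kappa/2-2q)\ge a\kappa^2/4\ge c\min\{\eta,p/n\}.$$
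The same bound holds for some fixed $G$. ∎

#### A.2.3 Proof of the Lower Bound in Theorem 2

Keep the notation of Section A.2.2, and set
$$d=\min\{n,\lfloor1/\varepsilon\rfloor\},\qquad k'=\min\{k,\lfloor n/d\rfloor\},\qquad f=\frac{k'd}n\ge\min\Big\{\frac12,\frac k{2n\varepsilon}\Big\}.$$
Let $\Xi$ contain $d$ copies of each of $T_{H_1},\dots,T_{H_{k'}}$, with all remaining samples equal to $U$. By group privacy, $\hat x$ is a $(1,3\delta/\varepsilon)$-DP function of $(H_1,\dots,H_{k'})$. These graphs are independent given $G$, so Lemma 1 and (6) give
$$\Pr\big(\Psi_{H_i}(\hat x)\ne\Psi_G(\hat x)\big)\le12q+3\delta/\varepsilon\qquad(i\le k').$$
If $\delta\le\kappa\varepsilon/12$, the empirical average $\bar\Psi$ therefore satisfies
$$\mathbb E\|\bar\Psi(\hat x)-\Psi_G(\hat x)\|\le6q+\frac{3\delta}{2\varepsilon}\le\frac\kappa4.$$
By Lemma 3, decoding fails with probability at least $3/4$. Hence (7) gives
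$$\mathbb E\,r_\Xi(\hat x)\ge a\kappa^2/2\ge c\min\{\eta,p/(n\varepsilon)\}.\qquad∎$$

#### A.2.4 Proof of the Lower Bound in Theorem 3

We may take $\varepsilon=1$. The output is private, so Section A.2.3 gives the lower bound $c\eta/n$. This suffices if $p\le200$ or if $n$ is bounded by a universal constant. Assume from now on that $p>200$ and that $n$ is large.

**Step 1: sharing a graph across the cut.** Put $\ell=\lceil10\log_2n\rceil$, $L=n^4$ and $\sigma=1/100$. Use the vertex set $\{0,1\}^\ell$, so $m=2^\ell\le2n^{10}$. Regard each nonconstant word of length $\ell+1$ as an edge from its length-$\ell$ prefix to its length-$\ell$ suffix, and call this edge set $E$. Each vertex meets at most four edges. Apply Proposition 2 with $A=2/\sigma$, so that $\kappa\ge cn^{-80/p}$.

For a start $o$ and a vector $\xi\in\{-1,1\}^E$, define
$$T(\cdot;\xi)=(1-\eta\kappa)I+\eta\kappa\,\Psi_{o,A\xi}.$$
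This satisfies Assumption 1. Each side of the cut receives $n'=\lceil n/3\rceil$ samples of this form, and all other samples are the identity. All signs are independent. Their mean vector is $a$ on the first side and $b$ on the second.

Let $\Pi_o(a,b)$ be the law of the public coins, the messages crossing the cut and the output. Given the earlier part of this transcript, the law of each message depends only on the data of the side that sends it. There are finitely many possible datasets, so these conditional laws are dominated by their average. Multiplying the conditional densities expresses the transcript density as a product of one factor for each side. Averaging over the two independent datasets preserves this form, so Lemma 2 applies to $\Pi_o$.

For $G\subset E$ and $u\in[-\frac12,\frac12]^E$, write
$$Q_G(u)=\Pi_o(u+\sigma\mathbf 1_G,\,-u).$$

**Step 2: few coordinates influence the transcript.** We claim that for all $o,G,u$ and all nonnegative weights $\omega\in\mathbb R^E$,
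$$\sum_e\omega_e\|\partial_{u_e}Q_G(u)\|_{L^1}\le12n\big(\|\omega\|_2+\delta\|\omega\|_1\big).\tag{8}$$
The density is a polynomial in $u$, so the derivatives exist. Let $\mu_{ie}\in[-\frac34,\frac34]$ be the mean of $\xi_{ie}$. The score of this sign with respect to $u_e$ is
$$s_{ie}=\pm\frac{\xi_{ie}}{1+\mu_{ie}\xi_{ie}},$$
where the leading sign is determined by the side of the cut. The scores are independent, centered and bounded by $4$.

Let $\phi_e(\pi)$ be the sign of the derivative of the density at the transcript $\pi$. The left side of (8) equals
$$\sum_i\mathbb E\sum_e\omega_e\phi_e(\pi)s_{ie},$$
where $i$ ranges over the $2n'\le n$ random samples. The inner sum is bounded in absolute value by $4\|\omega\|_1$. For each fixed $\pi$, its expected absolute value is at most $4\|\omega\|_2$. Lemma 1 proves (8).

**Step 3: two lines with a common cut.** Draw a uniform binary word $X$ of length $3L$ and an independent uniform $K\in\{L+1,\dots,2L\}$. Write $X=X'X''$ with $|X'|=K$, and let $o$ be the first $\ell$ bits of $X$. Using subwords of length $\ell+1$ as edges, define:

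- $G_1$, from the subwords of $X$;
- $G_2$, from the subwords of $X'$ and the cyclic subwords of $X''$;
- $H$, from the subwords of $X'$ and the ordinary subwords of $X''$.

Let $\mathcal E_1$ be the event that the length-$\ell$ subwords of $X$ are distinct. Let $\mathcal E_2$ be the event that the length-$\ell$ subwords of $X'$ and the cyclic length-$\ell$ subwords of $X''$ are all distinct.

Two subwords at different positions agree with probability $2^{-\ell}$. This holds even if they overlap, since each of the $\ell$ equalities determines a new bit. It also holds in the cyclic case, since $|X''|>2\ell$. A union bound shows that $\mathcal E=\mathcal E_1\cap\mathcal E_2$ has probability at least $1-9/n^2$.

On $\mathcal E$, the graph $G_1$ is a path and $G_2$ is a path together with a cycle. Both are lines with start $o$, and their ends differ. On $\mathcal E_i$, we have $G_i=H\sqcup B_i$ with $|B_i|=\ell$. The set $B_1$ consists of the subwords that straddle position $K$, and $B_2$ consists of those that wrap around $X''$.

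Let $\mathcal F_1$ be generated by $X$. Let $\mathcal F_2$ be generated by $K$, $X'$ and the rotation class of $X''$. Then $o$, $G_i$ and $\mathcal E_i$ are $\mathcal F_i$-measurable. Given $\mathcal F_1$, the position $K$ is uniform among $L$ values. Given $\mathcal F_2$, on $\mathcal E_2$, the word $X''$ is uniform among at least $L$ rotations. Hence, on $\mathcal E_i$, the weights $\omega_e=\Pr(e\in B_i\mid\mathcal F_i)$ satisfy
$$\|\omega\|_1=\ell,\qquad\|\omega\|_\infty\le\ell/L,\qquad\|\omega\|_2\le\ell/n^2.\tag{9}$$

**Step 4: the transcripts are close.** On $\mathcal E$, draw the coordinates of $u$ independently. Take $u_e$ uniform on $[-\frac12+\sigma,\frac12]$ for $e\in B_1\cup B_2$, and uniform on $[-\frac12,\frac12]$ otherwise. Let $\tilde u$ be an independent uniform point of $[-\frac12,\frac12]^E$.

For every $s\in[0,\sigma]$, the law of $u-s\mathbf 1_{B_i}$ has density at most $(1-\sigma)^{-2\ell}\le2n^{0.3}$ relative to the law of $\tilde u$. Integrating the derivative over $s$ gives
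$$\mathbb E_u\operatorname{TV}\big(Q_{G_i}(u),Q_{G_i}(u-\sigma\mathbf 1_{B_i})\big)\le\sigma n^{0.3}\sum_{e\in B_i}\mathbb E_{\tilde u}\|\partial_{u_e}Q_{G_i}(\tilde u)\|_{L^1}.$$
Multiply by $\mathbf 1_{\mathcal E}$, enlarge this indicator to $\mathbf 1_{\mathcal E_i}$ on the right, and condition on $\mathcal F_i$. By (8), (9) and $\delta\le n^{-2}$,
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\operatorname{TV}\big(Q_{G_i}(u),Q_{G_i}(u-\sigma\mathbf 1_{B_i})\big)\Big]\le\ell n^{-0.7}.\tag{10}$$

Apply Lemma 2 with
$$(a,b)=(u+\sigma\mathbf 1_{G_i},\,-u),\qquad(a',b')=(u+\sigma\mathbf 1_H,\,-u+\sigma\mathbf 1_{B_i}).$$
These pairs give the two laws in (10). The mixed pair $(a',b)$ gives $Q_H(u)$ for both values of $i$. By the triangle inequality and Jensen's inequality,
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\operatorname{TV}\big(Q_{G_1}(u),Q_{G_2}(u)\big)\Big]\le4\sqrt{\ell n^{-0.7}}.$$
For large $n$, some realization in $\mathcal E$ therefore has $\operatorname{TV}(Q_{G_1}(u),Q_{G_2}(u))\le1/5$. Fix it. The two ends differ, so for one $G\in\{G_1,G_2\}$ we have $\operatorname{dec}(\hat x)\ne\operatorname{end}(G)$ with probability at least $2/5$ under $Q_G(u)$.

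**Step 5: the residual.** Let $\bar w$ be the average of $A\xi_i$ over the $2n'$ random samples. Its mean is $\mathbf 1_G$. By Hoeffding's inequality and a union bound over $E$, with probability at least $9/10$,
$$\|\bar w-\mathbf 1_G\|_\infty\le C\sqrt{\log n/n}\le\kappa/16.$$
The last inequality holds for large $n$ because $\kappa\ge cn^{-0.4}$. On this event, Proposition 2(a) gives $\|\Psi_{o,\bar w}-\Psi_{o,G}\|\le\kappa/2$ everywhere. By Proposition 2(c), with probability at least $3/10$,
$$r_\Xi(\hat x)=\frac{2n'}n\,\eta\kappa\,\|\hat x-\Psi_{o,\bar w}(\hat x)\|\ge\frac{\eta\kappa^2}3.$$
Thus $\mathbb E\,r_\Xi(\hat x)\ge c\eta n^{-160/p}$ for some dataset, which implies the stated bound. ∎

### A.3 Upper Bounds

#### A.3.1 Proof of the Upper Bound in Theorem 1

Return a fixed point of $T_\Xi$. Its population residual is at most $\sup_{x,\phi}\phi(T_\Xi(x)-T_{\mathbb P}(x))$, where $x\in\mathbb B$ and $\phi$ ranges over the dual unit ball. Each function $(x,\phi)\mapsto\phi(T(x;\xi))$ is $2$-Lipschitz for the sum metric. By Hoeffding's inequality, the process has sub-Gaussian increments at scale $C/\sqrt n$. Its index set has $h$-nets of size at most $(C/h)^{2p}$, so Dudley's entropy bound gives $C\sqrt{p/n}$. ∎

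#### A.3.2 Proof of the Upper Bounds in Theorem 2

Dividing each sample map by $1+\eta$ makes it nonexpansive and changes it by at most $\eta$. This proves $\mathcal R_{\rm cen}(\eta)\le\mathcal R_{\rm cen}(0)+\eta$.

For the other bound, let $F=I-T_\Xi$, and put
$$r_j=2^{-j},\qquad\varepsilon_j=2^{-j/2}\varepsilon/8,\qquad J=\lceil\log_2n\rceil.$$
Set $z_0=0$ and release $a_0=F(0)+\zeta_0$, using norm noise with sensitivity $2/n$ and budget $\varepsilon/8$. Given $z_j$ and $a_j$, define
$$S_j=\mathbb B\cap(z_j+r_j\mathbb B),\qquad F_j(x)=a_j+F(x)-F(z_j).$$
For $j=0,\dots,J-1$, perform two steps, each with budget $\varepsilon_j$.

1. Select $z_{j+1}$ from an $r_{j+1}$-net of $S_j$ of size at most $5^p$. The score of a candidate $z$ is the minimum of $\|F_j\|$ over $\mathbb B\cap(z+r_{j+1}\mathbb B)$.
2. Release $a_{j+1}=F_j(z_{j+1})+\zeta_{j+1}$ using norm noise.

Given the earlier releases, both steps have sensitivity at most $6r_j/n$. This is because the samples are $2$-Lipschitz and all points involved are within $3r_j/2$ of $z_j$. The total budget is $\varepsilon/8+2\sum_j\varepsilon_j<\varepsilon$.

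By construction, $F_j=F+\zeta_0+\dots+\zeta_j$. Let $m_j=\min_{S_j}\|F_j\|$. Brouwer's theorem gives $m_0\le\|\zeta_0\|$. The candidate balls cover $S_j$, so
$$\mathbb Em_{j+1}\le\mathbb Em_j+\frac{Cpr_j}{n\varepsilon_j}.$$
Since $\sum_jr_j/\varepsilon_j\le C/\varepsilon$ and $F$ is $3$-Lipschitz, the output $z_J$ satisfies
$$\mathbb E\|F(z_J)\|\le\mathbb Em_J+3r_J+\sum_{j\le J}\mathbb E\|\zeta_j\|\le\frac{Cp}{n\varepsilon}.$$
The equivalence in Theorem 2 follows from these bounds, the lower bound and $\mathcal R_{\rm cen}(\eta)\ge\mathcal R_{\rm cen}(0)$. ∎

#### A.3.3 Proof of the Upper Bound in Theorem 3

Let $h=6(\varepsilon\sqrt n)^{-1/(2p+1)}$. If $h>1$, the claim is trivial. Otherwise take an $h$-net of $\mathbb B$ of size $Q\le(3/h)^p$. Each agent releases its local average operator at every net point, using norm noise with sensitivity $2/N$ and budget $\varepsilon/Q$. The agents relay and average these values, then return the net point with the smallest noisy residual.

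By John's theorem, the norm is within a factor $\sqrt p$ of a Euclidean norm. The averaged noise at one point therefore has expected norm at most $Cp^{3/2}Q/(N\sqrt M\varepsilon)$. Some net point has residual at most $3h$. Bounding the largest noise norm by the sum, and using $N\sqrt M\ge\sqrt n$, gives
$$\mathbb E\,r_\Xi(\hat x)\le3h+\frac{Cp^{3/2}Q^2}{\varepsilon\sqrt n}\le3h+Cp^{3/2}4^{-p}h\le Ch.\qquad∎$$

#### A.3.4 Proof of Proposition 1

Let $T$ be the relevant averaged operator. Put $\beta=\alpha/5$ and $K=\lceil\beta^{-1}\log(1/\beta)\rceil$. Starting from $x^0=0$, let $x^{k+1}$ be the projection onto $\mathbb B$ of $(1-\beta)$ times an estimate of $T(x^k)$ with expected error at most $\beta^2$.

The contraction $(1-\beta)T$ has a fixed point $x_\beta$, whose residual for $T$ is at most $\beta$. Moreover,
$$\mathbb E\|x^K-x_\beta\|\le(1-\beta)^K+\beta\le2\beta.$$
The residual is $2$-Lipschitz, so its expectation at $x^K$ is at most $5\beta=\alpha$.

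Without privacy, a fresh batch of $\lceil\beta^{-4}\rceil$ samples supplies each estimate. With privacy, each agent releases its local average with Gaussian noise of standard deviation $C\sqrt{K\log(2/\delta)}/(N\varepsilon)$ per coordinate, and the agents relay and average these values. The $K$ releases are $(\varepsilon,\delta)$-DP by composition of Gaussian mechanisms. Each estimate has expected error at most $C\sqrt{Kp\log(2/\delta)}/(N\sqrt M\varepsilon)$, which is at most $\beta^2$ for a suitable $C_\alpha$. ∎
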